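\documentclass[reqno]{amsart}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{hyp}[thm]{HYPOTHESIS}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{remark}[thm]{Remark}
\newtheorem{nott}{Notation}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\FH}{\mathfrak{H}}
\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\norm}[1]{\Vert#1\Vert}
\newcommand{\innp}[1]{\langle #1\rangle}
\newcommand{\op}{\mathrm{op}}
\newcommand{\tr}{\mathrm{tr}}
\allowdisplaybreaks

\begin{document}
\title[Drift estimation beyond the index $3/4$]{Limit laws of drift estimators for an Ornstein--Uhlenbeck process driven by a general Gaussian noise:\\ a second threshold at $7/8$}
\author{Claude}
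\date{Autonomous unpublished manuscript}

\begin{abstract}
Chen and Zhou studied an Ornstein--Uhlenbeck process driven by a Gaussian noise whose covariance density differs from that of fractional Brownian motion of index $\beta$ by at most a multiple of $(ts)^{\beta-1}$. They proved that the least squares and second moment estimators of the drift are asymptotically normal for $\frac12<\beta<\frac34$. We ask how much of the normal limit can survive for $\beta>\frac34$, where fractional Brownian motion gives the Rosenblatt law. No limit law is normal. Nevertheless, for every $\beta\in(\frac34,1)$ there are admissible noises for which the limit is a Rosenblatt variable plus an independent normal variable. For $\beta<\frac78$ we find the largest variance that the normal summand of a subsequential limit can have. For $\beta>\frac78$ at most two thirds of the value given by the same formula can be reached, and the fraction tends to zero as $\beta\to1$. The extremal noises are built from mutually unbiased bases, and the upper bound rests on a moment inequality for positive semidefinite kernels.
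\end{abstract}
\maketitle

\section{Introduction}

We consider the Ornstein--Uhlenbeck process
\begin{equation}\label{sde}
\mathrm{d}X_t=-\theta X_t\dif t+\mathrm{d}G_t,\qquad X_0=0,
\end{equation}
where $G$ is a continuous centered Gaussian process and $\theta>0$ is to be estimated from one path on $[0,T]$.

When $G$ is a fractional Brownian motion, the least squares estimator changes its behavior at Hurst index $\frac34$. Its limit law is normal up to this value and is the Rosenblatt law above it \cite{HN,HNZ}, in accordance with the non-central limit theorems of \cite{Taqqu,DM}. Rosenblatt limits also occur for quadratic functionals of Hermite-driven processes \cite{Tran}. Chen and Zhou \cite{CZ} extended the normal limit to a large class of noises, which need be neither self-similar nor of stationary increments. Other work on the ergodic case with such noises concerns the accuracy of the normal approximation (see \cite{DEV,CC,TLYYC}). We write the condition of Chen and Zhou in the integrated form in which it is used in \cite[Proposition 2.1]{CZ}.

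\begin{hyp}\label{hyp}
For some $\beta\in(\frac12,1)$ and $C_\beta,C'_\beta>0$,
\[
\E[G_tG_s]=\int_0^t\int_0^s\big[K(u,u')+\Psi(u,u')\big]\dif u'\dif u ,
\]
where $K(t,s)=C_\beta|t-s|^{2\beta-2}$ and $\Psi$ is symmetric with $|\Psi(t,s)|\le C'_\beta(ts)^{\beta-1}$.
\end{hyp}

Let $\mathcal G$ be the class of noises satisfying Hypothesis~\ref{hyp} with given $\beta,C_\beta,C'_\beta$. The least squares estimator and the second moment estimator are
\[
\hat\theta_T=\theta-\frac{\int_0^TX_t\dif G_t}{\int_0^TX_t^2\dif t},\qquad
\tilde\theta_T=\Big(\frac1{C_\beta\Gamma(2\beta-1)T}\int_0^TX_t^2\dif t\Big)^{-\frac1{2\beta}},
\]
with a Skorohod integral in the first formula. By \cite{CZ}, both are strongly consistent, and for $\beta<\frac34$ they have normal limits which do not depend on $\Psi$.

For $\beta>\frac34$ the term $\Psi$ contributes at the leading order. The hypothesis restricts only its size, so $\Psi$ may oscillate in any way that keeps $K+\Psi$ positive semidefinite. \emph{Can such oscillations bring back the normal limit, in whole or in part?} This question does not seem to have been raised. To answer it, put
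\[
a=C_\beta\Gamma(2\beta-1)\theta^{-2\beta},\qquad \Lambda=\frac{C'_\beta}{2\beta-1},
\]
\[
Z_T=a\theta\,T^{2-2\beta}(\theta-\hat\theta_T),\qquad
\tilde Z_T=2\beta a\theta\,T^{2-2\beta}(\theta-\tilde\theta_T).
\]
A \emph{limit law} of $G$ is a weak limit of the laws of $Z_{T_n}$ for some sequence $T_n\to\infty$. Let $N_0,N_1,\dots$ be independent standard normal variables. The Rosenblatt variable is $\mathcal R=\sum_{j\ge1}\lambda_j(K)(N_j^2-1)$, where the $\lambda_j(K)$ are the eigenvalues of $K$ on $L^2[0,1]$. Our results are the following three theorems.

\begin{thm}\label{thm form}
Let $\beta\in(\frac34,1)$ and $G\in\mathcal G$. Every sequence $T_n\to\infty$ has a subsequence along which $Z_T$ converges in law. Every limit law is the law of
\begin{equation}\label{form}
\Lambda\sqrt{2v}\,N_0+\sum_{j\ge1}\lambda_j(N_j^2-1),
\end{equation}
where $0\le v\le1$, the sequence $\lambda_1\ge\lambda_2\ge\dots>0$ is square summable, and
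\begin{equation}\label{kyfan}
\sum_{j\le J}\lambda_j\ge\frac{C_\beta}{\beta(2\beta-1)}J^{2-2\beta}-\Lambda,\qquad J\ge1.
\end{equation}
In particular, no limit law is normal. Moreover, $\tilde Z_T-Z_T-c_T\to0$ in probability for some deterministic $c_T=O(1)$.
\end{thm}

The cumulants of \eqref{form} determine $v$ and the $\lambda_j$. We call the first term of \eqref{form} the \emph{Gaussian component}.

\begin{thm}\label{thm constr}
Let $\beta\in(\frac34,1)$, let $C_\beta,C'_\beta>0$ be arbitrary, and put
\[
v_\beta=\begin{cases}
1,&\text{if }\beta\in(\frac34,\frac78),\\
\frac14,&\text{if }\beta\in[\frac78,\frac{11}{12}),\\
8(1-\beta)^2,&\text{if }\beta\in[\frac{11}{12},1).
\end{cases}
\]
\begin{enumerate}
\item[(i)] There is a noise $G\in\mathcal G$ whose limit laws are exactly the laws of $\mathcal R+\Lambda\sqrt{2v}\,N_0$ with $0\le v\le v_\beta$.
\item[(ii)] For every $v\in[0,v_\beta/2]$ there is a noise $G\in\mathcal G$ such that
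\[
Z_T\xrightarrow{\ law\ }\mathcal R+\Lambda\sqrt{2v}\,N_0\qquad\text{as }T\to\infty .
\]
\end{enumerate}
In both cases $G$ does not depend on $\theta$, the function $\Psi$ is smooth, and the same conclusion holds for $\tilde Z_T$.
\end{thm}

\begin{thm}\label{thm upper}
Let $\beta\in(\frac78,1)$. Then every limit law of every $G\in\mathcal G$ satisfies
\[
v\le\min\Big\{\frac23,\ 33(1-\beta)\Big\}.
\]
\end{thm}

Let $V$ be the supremum of $v$ over all limit laws of all $G\in\mathcal G$. Whatever the values of $\theta,C_\beta,C'_\beta$, the three theorems give
\[
V=1\quad\text{for }\tfrac34<\beta<\tfrac78,\qquad\qquad
\tfrac14\le V\le\tfrac23\quad\text{for }\tfrac78<\beta<\tfrac{11}{12}.
\]
Thus the largest variance of the Gaussian component is exactly $2(C'_\beta)^2/(2\beta-1)^2$ below $\frac78$, and it jumps down at $\frac78$. Moreover $V$ is always positive, and $V\to0$ as $\beta\to1$. The classical threshold $\frac34$ is the point beyond which $K$ is locally in $L^2$, and the new one is the point beyond which $K$ is locally in $L^4$. We do not determine the exact value of $V$ for $\beta\ge\frac78$, nor whether the factor $\frac12$ in Theorem~\ref{thm constr}(ii) is needed.

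\begin{ex}\label{ex ss}
If $G\in\mathcal G$ is self-similar of index $\beta>\frac34$, then $Z_T$ converges in law to $\sum_j\lambda_j(K+\Psi)(N_j^2-1)$, the eigenvalues being taken on $L^2[0,1]$ (see Remark~\ref{rem ss}). This gives the limit for the sub-fractional, bi-fractional and generalized sub-fractional Brownian motions listed in \cite{CZ}. None of them produces a Gaussian component.
\end{ex}

\begin{ex}
Take $v=v_\beta/2$ in Theorem~\ref{thm constr}(ii) and vary $C'_\beta$. For every $\beta\in(\frac34,1)$ and every $\sigma>0$, we get a noise satisfying Hypothesis~\ref{hyp} for which $Z_T$ and $\tilde Z_T$ converge in law to $\mathcal R+\sigma N_0$. The standardized limit can therefore be arbitrarily close to normal, although it is never normal.
\end{ex}

\begin{remark}
That a limit in law of second chaos variables is a second chaos variable plus an independent normal variable is due to Sevastyanov \cite{Sev} and to Nourdin and Poly \cite{NP}. Our concern is which normal summands Hypothesis~\ref{hyp} permits. In other settings, oscillating covariances give normal limits in spite of long memory \cite{MN}, and a Brownian--Rosenblatt sum arises by a different mechanism in \cite{Assaad}.

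The systems of vectors used in Section~\ref{sec constr} are classical \cite{DG,CCKS,Weil}. The closest relative of the threshold $\frac78$ that we know is in graph theory. Jin, Milojevi\'c, Tomon and Zhang \cite[Theorem 1.4]{JMTZ} proved that a graph on $n$ vertices with least eigenvalue at least $-n^{\gamma}$, $\gamma<\frac14$, is close to a disjoint union of cliques. The equiangular lines of de Caen \cite{dC} show that $\frac14$ is sharp. Here $2-2\beta$ plays the role of $\gamma$. Like those authors, we use entrywise products of positive kernels. Their argument starts from the identity $A\circ A=A$ for $0/1$ matrices, which is not available for $\Psi$.
\end{remark}

\section{Preliminary}

From now on $\beta\in(\frac34,1)$ and $w(t)=t^{\beta-1}$. The letter $C$ denotes constants independent of $T$ and of the indices $k,n$. We identify a symmetric kernel $P\in L^2([0,1]^2)$ with its integral operator. We write $\norm{P}_q$, $\norm{P}_\op$ and $\norm{P}_\tr$ for its $L^q$, operator and trace norms, and $\innp{\cdot,\cdot}$ for the $L^2$ inner product. If $P$ is positive semidefinite, its eigenvalues are $\lambda_1(P)\ge\lambda_2(P)\ge\cdots$, and $\norm{P}_2^2=\sum_j\lambda_j(P)^2$. Approximating a fixed $\varphi\in L^2([0,1]^2)$ by kernels of finite rank, we see that
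\begin{equation}\label{weak}
\sup_n\norm{P_n}_2<\infty,\quad\norm{P_n}_\op\to0\qquad\Longrightarrow\qquad\innp{P_n,\varphi}\to0 .
\end{equation}

The following lemma is standard (compare \cite{Sev,NP}).

\begin{lem}\label{lem chaos}
Let $\mu_{n,1}\ge\mu_{n,2}\ge\dots\ge0$. Suppose that $\mu_{n,j}\to\mu_j$ for each $j$ and that $\sum_j\mu_{n,j}^2\to\sum_j\mu_j^2+s<\infty$. Then
\[
\sum_j\mu_{n,j}(N_j^2-1)\longrightarrow\sqrt{2s}\,N_0+\sum_j\mu_j(N_j^2-1)
\]
in law and with all moments.
\end{lem}
\begin{proof}
The cumulant of order $i\ge2$ of the left side is $2^{i-1}(i-1)!\sum_j\mu_{n,j}^i$. For $i=2$ it converges by assumption. For $i\ge3$ it converges by dominated convergence, since $\mu_{n,j}\le Cj^{-1/2}$. The limits are the cumulants of the right side, which has an exponential moment and so is determined by its moments.
\end{proof}

We take the next facts from \cite[Section 3]{CZ}, where they are proved for all $\beta\in(\frac12,1)$.

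\begin{prop}\label{prop CZ}
Let $G\in\mathcal G$, $S_T=\frac1T\int_0^TX_t^2\dif t$, $b_T=\E S_T$ and $H_T=X_T^2-\E X_T^2$. Then
\[
\int_0^TX_t\dif G_t=\theta T(S_T-b_T)+\tfrac12H_T,\qquad \sup_T\E H_T^2<\infty .
\]
The contribution of $K$ to $b_T$ is $a+O(1/T)$, and that of $\Psi$ is $O(T^{2\beta-2})$.
\end{prop}

We also need two results on finite fields. The first is due to Kerdock for $j=0$ and to Delsarte and Goethals in general (see \cite{DG} and \cite[Chapter 15]{MS}). The second is Weil's bound \cite{Weil}.

\begin{thm}\label{thm DG}
Let $\nu$ be even and $0\le j<\nu/2$. There are $2^{(\nu-1)(j+1)}$ alternating bilinear forms on $\F_2^\nu$ such that the difference of any two of them has rank at least $\nu-2j$.
\end{thm}

\begin{thm}\label{thm Weil}
If $p$ is prime and $f\in\F_p[x]$ satisfies $1\le\deg f<p$, then
$\big|\sum_{x\in\F_p}e^{2\pi\mathrm i f(x)/p}\big|\le(\deg f-1)\sqrt p$.
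\end{thm}

\section{The limit laws: Proof of Theorem~\ref{thm form}}

We first reduce the problem to the spectrum of one kernel. For $x,y\in[0,1]$ define
\[
\rho_T(x,y)=\theta^2T^{2-2\beta}\,\E[X_{Tx}X_{Ty}],\qquad \psi_T(x,y)=T^{2-2\beta}\Psi(Tx,Ty).
\]
The kernel $\rho_T$ is continuous and positive semidefinite. We have $|\psi_T|\le C'_\beta\,w\otimes w$ and $\norm{C'_\beta\,w\otimes w}_2=\Lambda$.

\begin{nott}
Let $U,U'$ be independent exponential variables of rate $\theta$. For a kernel $\varphi$ on $[0,1]^2$, extended by zero, put
\[
(\mathsf A_T\varphi)(x,y)=\E\,\varphi(x-U/T,\,y-U'/T),\qquad x,y\in[0,1].
\]
\end{nott}

If $\varphi\in L^q$ with $1\le q<\infty$, then $\mathsf A_T\varphi\to\varphi$ in $L^q$, by continuity of translations. Since $X_t=\int_0^te^{-\theta(t-u)}\dif G_u$ and $K$ is homogeneous of degree $2\beta-2$, Hypothesis~\ref{hyp} gives
\begin{equation}\label{rho}
\rho_T=\mathsf A_T(K+\psi_T).
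\end{equation}

\begin{prop}\label{prop decomp}
We have $\rho_T=K+\varphi_T+\varepsilon_T$, where $|\varphi_T|\le C'_\beta\,w\otimes w$ and $\norm{\varepsilon_T}_q\to0$ whenever $1\le q<\frac1{2-2\beta}$.
\end{prop}
\begin{proof}
Let $\varphi_T$ be $\rho_T-K$ truncated at the levels $\pm C'_\beta\,w\otimes w$. By \eqref{rho},
\[
|\varepsilon_T|\le|\mathsf A_TK-K|+C'_\beta\,|\mathsf A_T(w\otimes w)-w\otimes w| .
\]
Both $K$ and $w\otimes w$ belong to $L^q$ for the stated $q$.
\end{proof}

The value $q=2$ is allowed because $\beta>\frac34$. In particular $\norm{\rho_T}_2=O(1)$.

\begin{prop}\label{prop red}
Let $Y_T=\theta^2T^{2-2\beta}(S_T-b_T)$ and $c_T=\theta^2T^{2-2\beta}(b_T-a)$. Then $Y_T$ has the law of $\sum_j\lambda_j(\rho_T)(N_j^2-1)$, and $c_T=O(1)$. Both $Z_T-Y_T$ and $\tilde Z_T-Y_T-c_T$ tend to $0$ in probability.
\end{prop}
\begin{proof}
The process $\xi(x)=\theta T^{1-\beta}X_{Tx}$ has covariance $\rho_T$, and $Y_T=\int_0^1(\xi^2-\E\xi^2)\dif x$. Its Karhunen--Lo\`eve expansion gives the law of $Y_T$, and hence $\E Y_T^2=2\norm{\rho_T}_2^2=O(1)$. Proposition~\ref{prop CZ} gives $c_T=O(1)$ and
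\[
Z_T=\frac a{S_T}\Big(Y_T+\frac\theta2T^{1-2\beta}H_T\Big).
\]
Since $S_T-a=\theta^{-2}T^{2\beta-2}(Y_T+c_T)\to0$ in probability, we obtain the claim for $Z_T$. The claim for $\tilde Z_T$ follows by expanding $\tilde\theta_T=\theta(S_T/a)^{-1/(2\beta)}$ to first order at $S_T=a$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm form}]
By a diagonal argument and Fatou's lemma, every sequence tending to infinity has a subsequence $T_n$ such that
\begin{equation}\label{subseq}
\lambda_j(\rho_{T_n})\to\lambda_j\quad\text{for all }j,\qquad\norm{\rho_{T_n}}_2^2\to\sum_j\lambda_j^2+\Lambda^2v,
\end{equation}
with $v\ge0$. By Lemma~\ref{lem chaos} and Proposition~\ref{prop red}, $Z_{T_n}$ converges in law to \eqref{form}.

Remove the $J_n$ leading terms from the spectral expansion of $\rho_{T_n}$ and call the remainder $P_n$. If $J_n\to\infty$ slowly enough, then $\norm{P_n}_2^2\to\Lambda^2v$, while $\norm{P_n}_\op\le CJ_n^{-1/2}\to0$. Proposition~\ref{prop decomp} and \eqref{weak} give
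\[
\norm{P_n}_2^2=\innp{P_n,\rho_{T_n}}=\innp{P_n,\varphi_{T_n}}+o(1)\le\Lambda\norm{P_n}_2+o(1).
\]
Hence $v\le1$.

Next, the functions $f_i=\sqrt J\,\mathbf 1_{[(i-1)/J,\,i/J)}$, $1\le i\le J$, are orthonormal. A direct computation and Bessel's inequality give
\[
\sum_i\innp{Kf_i,f_i}=\frac{C_\beta J^{2-2\beta}}{\beta(2\beta-1)},\qquad
\sum_i|\innp{\varphi_Tf_i,f_i}|\le C'_\beta\sum_i\innp{w,f_i}^2\le\Lambda .
\]
Ky Fan's inequality $\sum_{j\le J}\lambda_j(\rho_T)\ge\sum_i\innp{\rho_Tf_i,f_i}$ now yields \eqref{kyfan}. The right side of \eqref{kyfan} is unbounded in $J$, so all $\lambda_j$ are positive. Thus \eqref{form} has a positive third cumulant and is not normal. The assertion on $\tilde Z_T$ is contained in Proposition~\ref{prop red}.
\end{proof}

\begin{remark}\label{rem ss}
If $G$ is self-similar of index $\beta$, then $\psi_T=\Psi$ almost everywhere. So $\rho_T\to K+\Psi$ in $L^2$ by \eqref{rho}. Then \eqref{subseq} holds along every sequence with $\lambda_j=\lambda_j(K+\Psi)$ and $v=0$, which proves the claim of Example~\ref{ex ss}.
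\end{remark}

\section{The Gaussian component}\label{sec constr}

We look for a function $\Psi$ such that $\psi_T$ has a large $L^2$ norm and a small operator norm. The difficulty is to keep $K+\Psi$ positive semidefinite. If $\psi_T$ is the step kernel of an $n\times n$ matrix, then $K$ can absorb negative eigenvalues of the matrix up to the order $n^{2-2\beta}$. A matrix of random signs has negative eigenvalues of order $n^{1/2}$, which is too large. We use algebraic matrices instead.

\begin{lem}\label{lem matrix}
There is an integer $r>\frac1{4(1-\beta)}$ with the following property. For all large $k$ there are integers $d_k\asymp\exp(k^{3/2})$ and $n_k\asymp d_k^{\,r}$, and a symmetric $n_k\times n_k$ matrix $M_k$ with zero diagonal and entries in $[-1,1]$, such that
\begin{equation}\label{matrix}
\lambda_{\min}(M_k)\ge-C\sqrt{d_k},\qquad\norm{M_k}_\op\le\frac{Cn_k}{\sqrt{d_k}},\qquad\norm{M_k}_\tr\le Cn_k\sqrt{d_k},
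\end{equation}
and $n_k^{-2}\sum_{i,j}(M_k)_{ij}^2\to v_\beta$.
\end{lem}
\begin{proof}
Suppose that unit vectors $u_1,\dots,u_n\in\R^d$ satisfy
\begin{equation}\label{frame}
\sum_iu_iu_i^{\top}=\frac nd\,I,\qquad|\innp{u_i,u_j}|\le\frac B{\sqrt d}\quad(i\ne j),
\end{equation}
with $B\ge1$. Put $M_{ij}=B^{-1}\sqrt d\,(\innp{u_i,u_j}-\delta_{ij})$. This matrix has zero diagonal and entries in $[-1,1]$. Its eigenvalues are $B^{-1}\sqrt d\,(n/d-1)$, with multiplicity $d$, and $-B^{-1}\sqrt d$, with multiplicity $n-d$. So \eqref{matrix} holds, and $n^{-2}\sum M_{ij}^2=B^{-2}(1-d/n)$. It remains to find the vectors.

Let $\beta<\frac{11}{12}$. Apply Theorem~\ref{thm DG} with $j=0$ if $\beta<\frac78$, and with $j=1$ otherwise, and put $d=2^\nu$. For each alternating form choose a quadratic form $Q$ which has it as polar form. As $l$ runs over the linear forms, the vectors
\[
d^{-1/2}\big((-1)^{Q(x)+l(x)}\big)_{x\in\F_2^\nu}
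\]
make up an orthonormal basis of $\R^d$. The union of these bases has $n=d(d/2)^{j+1}$ elements and satisfies the identity in \eqref{frame}. If a quadratic form $f$ has polar form $b$ of rank at least $\nu-2j$, then
\[
\Big(\sum_x(-1)^{f(x)}\Big)^2=\sum_y(-1)^{f(y)}\sum_x(-1)^{b(x,y)}\le4^jd .
\]
Hence \eqref{frame} holds with $B=2^j$. We have $B^{-2}=v_\beta$ and $r=j+2>\frac1{4(1-\beta)}$. For $j=0$ the bases are mutually unbiased.

Let $\beta\ge\frac{11}{12}$, put $r=\lfloor\frac1{4(1-\beta)}\rfloor+1$, and let $p>r$ be prime. To each of the $n=p^r$ polynomials $f\in\F_p[x]$ with $\deg f\le r$ and $f(0)=0$ we attach the vector
\[
(p-1)^{-1/2}\big(e^{2\pi\mathrm if(x)/p}\big)_{x\ne0}\in\mathbb C^{p-1}=\R^d,\qquad d=2(p-1).
\]
For $x,y\ne0$, the average of $e^{2\pi\mathrm i(f(x)-f(y))/p}$ over $f$ is $\delta_{xy}$. The average of $e^{2\pi\mathrm i(f(x)+f(y))/p}$ is $0$, because $x+y$ and $x^2+y^2$ cannot both vanish. This proves the identity in \eqref{frame}. By Theorem~\ref{thm Weil}, the inequality holds with
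\[
B=\sqrt d\ \frac{(r-1)\sqrt p+1}{p-1},\qquad\text{so that}\qquad B^{-2}\to\frac1{2(r-1)^2}\ge8(1-\beta)^2 .
\]
Multiplying $M$ by a constant in $(0,1]$ makes the limit equal to $v_\beta$.

In both cases consecutive admissible values of $d$ have bounded ratios, by Bertrand's postulate in the second case. So we can choose $d_k\asymp\exp(k^{3/2})$.
\end{proof}

For a bounded function $f$ of compact support on $\R$, put
\[
\norm{f}_{\FH_1}^2=\int_{\R^2}K(t,s)f(t)f(s)\dif t\dif s=c\int_\R|\hat f(\xi)|^2|\xi|^{1-2\beta}\dif\xi ,
\]
where $c>0$ depends only on $\beta$ and $C_\beta$.

\begin{lem}\label{lem cells}
There is a constant $C$ such that, for all such $f$ and all $h>0$,
\[
\sum_{l\in\mathbb Z}\Big(\int_{lh}^{(l+1)h}f\Big)^2\le Ch^{2-2\beta}\norm{f}_{\FH_1}^2 .
\]
\end{lem}
\begin{proof}
By scaling we may take $h=1$. Let $z_l=\int_l^{l+1}f$ and $\phi=\sum_lz_l\mathbf 1_{[l,l+1)}$. Then
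\[
\int_\R|\hat\phi(\xi)|^2|\xi|^{2\beta-1}\dif\xi
=\int_{-\pi}^{\pi}\Big|\sum_lz_le^{-\mathrm il\xi}\Big|^2\sum_{j\in\mathbb Z}\frac{4\sin^2(\xi/2)}{|\xi+2\pi j|^{3-2\beta}}\dif\xi\le C\sum_lz_l^2 ,
\]
since $1<3-2\beta<2$ makes the sum over $j$ bounded. Plancherel's theorem and the Cauchy--Schwarz inequality give $\sum z_l^2=\int f\phi\le C\norm{f}_{\FH_1}(\sum z_l^2)^{1/2}$.
\end{proof}

We now define the noise. Let $\chi:\R\to[0,1]$ be a continuous function which vanishes outside $(-1,1)$ and satisfies
\begin{equation}\label{chi}
\sum_{k\in\mathbb Z}\chi(\tau-k)^2\le1,\qquad\tau\in\R .
\end{equation}
Let $\mathcal I$ be a set of integers $k\ge k_0$, where $k_0\ge3$ will be large. Put $\chi_k(t)=\chi(\sqrt{\log t}-k)$ for $t\ge1$. This function is supported in $[e^{(k-1)^2},e^{(k+1)^2}]$, and we extend $\chi_k$ and $\chi_kw$ by zero to $\R$.

For each $k$, cut $\R$ at the multiples of $\ell_k=e^{(k-2)^2}$ into \emph{periods}. Cut each period into $n_k$ \emph{cells} of length $h_k=\ell_k/n_k$, and note that $h_k\to\infty$. Let $g_k$ be equal, on each period, to the infimum of $\chi_kw$ over that period. Let $\phi_{k,i}$ be equal to $g_k$ on the $i$th cell of every period and to zero elsewhere. Define
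\begin{gather*}
\Psi^{(k)}=C'_\beta\sum_{i,j}(M_k)_{ij}\,\phi_{k,i}\otimes\phi_{k,j},\qquad\Psi^0=\sum_{k\in\mathcal I}\Psi^{(k)},\\
\Psi(t,s)=\E\,\Psi^0(t+\eta,s+\eta'),
\end{gather*}
where $\eta,\eta'$ are independent and have the same smooth density, supported in $[0,1]$. The sum over $k$ is locally finite. The function $\Psi$ is smooth, and both $\Psi^0$ and $\Psi$ vanish when $\min(t,s)\le1$.

\begin{prop}\label{prop adm}
If $k_0$ is large enough, then $\Psi$ defines a noise $G\in\mathcal G$.
\end{prop}
\begin{proof}
By \eqref{chi} and the Cauchy--Schwarz inequality,
\begin{equation}\label{env}
\sum_k|\Psi^{(k)}(t,s)|\le C'_\beta\,w(t)w(s)\sum_k\chi_k(t)\chi_k(s)\le C'_\beta\,w(t)w(s).
\end{equation}
As $w$ is decreasing, $|\Psi|$ satisfies the same bound.

Let $f$ be bounded with compact support. The squares of the values of $g_k$ on the periods add up to $\ell_k^{-1}\int g_k^2\le C\ell_k^{-1}e^{(2\beta-1)(k+1)^2}$. We apply the Cauchy--Schwarz inequality over the periods, and then Lemma~\ref{lem cells}, to get
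\[
\sum_i\Big(\int f\phi_{k,i}\Big)^2\le C\ell_k^{-1}e^{(2\beta-1)(k+1)^2}h_k^{2-2\beta}\norm{f}_{\FH_1}^2
\le Ce^{6k}n_k^{2\beta-2}\norm{f}_{\FH_1}^2 .
\]
The first bound in \eqref{matrix} therefore gives
\[
\int_{\R^2}\Psi^0(t,s)f(t)f(s)\dif t\dif s\ge-C\norm{f}_{\FH_1}^2\sum_{k\ge k_0}e^{6k}d_k^{\frac12-2r(1-\beta)} .
\]
The exponent of $d_k$ is negative and $d_k\asymp\exp(k^{3/2})$, so the series converges. For large $k_0$ the right side is at least $-\norm{f}_{\FH_1}^2$.

The quadratic form of $\Psi$ at $f$ equals that of $\Psi^0$ at $\bar f=\E f(\cdot-\eta)$, and $\norm{\bar f}_{\FH_1}\le\norm{f}_{\FH_1}$ by the Fourier formula. Hence $K+\Psi$ is positive semidefinite, and its double integral is the covariance of a centered Gaussian process $G$. Since $\E(G_t-G_s)^2\le C|t-s|^{2\beta}$, this process has a continuous version.
\end{proof}

Let $\psi_T^0$ and $\psi_T^{(k)}$ be obtained from $\Psi^0$ and $\Psi^{(k)}$ as $\psi_T$ is obtained from $\Psi$.

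\begin{prop}\label{prop filter}
For this noise, $\norm{\rho_T-K-\psi_T^0}_2\to0$ and $c_T\to0$.
\end{prop}
\begin{proof}
For $u,u'\ge-1$ put $\psi_T^{u,u'}(x,y)=T^{2-2\beta}\Psi^0(Tx-u,Ty-u')$. Then $\mathsf A_T\psi_T$ is the mean of $\psi_T^{u,u'}$ at $u=U-\eta$, $u'=U'-\eta'$, the four variables being independent. By Proposition~\ref{prop CZ}, $c_T=\int_0^1(\mathsf A_T\psi_T)(x,x)\dif x+o(1)$. For $T\ge1$, \eqref{env} shows that $\norm{\psi_T^{u,u'}}_2$ and $\int_0^1|\psi_T^{u,u'}(x,x)|\dif x$ are at most $C'_\beta T^{1-2\beta}\int_0^{T+1}w^2\le2\Lambda$. By \eqref{rho} and dominated convergence, it suffices to prove that, for fixed $u,u'$,
\begin{equation}\label{shift}
\norm{\psi_T^{u,u'}-\psi_T^0}_2\to0,\qquad\int_0^1|\psi_T^{u,u'}(x,x)|\dif x\to0 .
\end{equation}

If $t>0$ and $t-u\ge1$, then $w(t-u)\le(1+|u|)w(t)$. So $|\psi_T^{u,u'}|$ is bounded by a multiple of $w\otimes w$ that does not depend on $T$. Fix $\delta\in(0,1)$. For large $T$, at most three of the $\chi_k$ are nonzero on $[\delta T/2,2T]$, and their cell lengths tend to infinity. Hence, for $x\in[\delta,1]$ outside a set of measure $o(1)$, the points $Tx$, $Tx-u$ and $Tx-u'$ lie in one cell for each of these $k$. For two such points $x,y$ we have $\psi_T^{u,u'}(x,y)=\psi_T^0(x,y)$. Moreover $\psi_T^0(x,x)=0$, because $M_k$ has zero diagonal. Thus both integrands in \eqref{shift} tend to zero in measure, and dominated convergence proves \eqref{shift}.
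\end{proof}

\begin{prop}\label{prop norms}
As $T\to\infty$,
\[
\norm{\psi_T^0}_\op\to0,\qquad\norm{\psi_T^0}_2^2=\Lambda^2v_\beta\sum_{k\in\mathcal I}\chi_k(T)^4+o(1).
\]
\end{prop}
\begin{proof}
Let $\kappa$ be an integer nearest to $\sqrt{\log T}$, so that $e^{(\kappa-1)^2}=o(T)$. For $k\ge\kappa+2$ the kernel $\psi_T^{(k)}$ vanishes. The kernels with $k\le\kappa-2$ are supported in $[0,e^{(\kappa-1)^2}/T]^2$, so their sum tends to zero in $L^2$ by \eqref{env}. In both cases $\chi_k(T)=0$.

Now let $|k-\kappa|\le1$. Then $\ell_k=o(T)$. Moreover $\sqrt{\log Tx}-\sqrt{\log T}\to0$ locally uniformly in $x>0$, and $\chi$ is uniformly continuous. Hence $T^{1-\beta}g_k(Tx)-\chi_k(T)w(x)\to0$ for every $x>0$, both terms being at most $w(x)$. Since $g_k$ is constant on periods,
\[
\int_0^{T-\ell_k}g_k^2\le n_k\int_0^T\phi_{k,i}^2\le\int_0^{T+\ell_k}g_k^2 .
\]
Dominated convergence gives, uniformly in $i$,
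\[
s_i:=(2\beta-1)\,n_kT^{1-2\beta}\int_0^T\phi_{k,i}^2=\chi_k(T)^2+o(1).
\]
For fixed $k$ the functions $\phi_{k,i}$ have disjoint supports. So $\psi_T^{(k)}$ has the same nonzero eigenvalues as the matrix with entries $\Lambda n_k^{-1}\sqrt{s_is_j}\,(M_k)_{ij}$. By Lemma~\ref{lem matrix},
\[
\norm{\psi_T^{(k)}}_\op\le\frac C{\sqrt{d_k}},\qquad\norm{\psi_T^{(k)}}_\tr\le C\sqrt{d_k},\qquad
\norm{\psi_T^{(k)}}_2^2=\Lambda^2v_\beta\chi_k(T)^4+o(1).
\]
Finally, if $k<k'$ are two of these three indices, then
\[
|\innp{\psi_T^{(k)},\psi_T^{(k')}}|\le\norm{\psi_T^{(k)}}_\tr\norm{\psi_T^{(k')}}_\op\le C\sqrt{d_k/d_{k'}}\to0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm constr}]
Propositions~\ref{prop filter} and~\ref{prop norms} give $\norm{\rho_T-K}_\op\to0$, so $\lambda_j(\rho_T)\to\lambda_j(K)$ for all $j$. Together with \eqref{weak}, they also give
\[
\norm{\rho_T}_2^2=\norm{K}_2^2+\Lambda^2v(T)+o(1),\qquad v(T):=v_\beta\sum_{k\in\mathcal I}\chi_k(T)^4 .
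\]
Recall that $c_T\to0$. By Lemma~\ref{lem chaos} and Proposition~\ref{prop red}, both $Z_T$ and $\tilde Z_T$ converge in law to $\mathcal R+\Lambda\sqrt{2v}\,N_0$ along any sequence on which $v(T)\to v$.

For (i), take $\chi(\tau)=(1-|\tau|)_+^{1/2}$ and let $\mathcal I$ consist of the even integers $k\ge k_0$. Then \eqref{chi} holds. The function $v(T)$ stays in $[0,v_\beta]$ and takes each value of this interval at arbitrarily large $T$.

For (ii), take $\chi(\tau)=\big(\frac v{v_\beta}(1-|\tau|)_+\big)^{1/4}$ and let $\mathcal I$ consist of all $k\ge k_0$. Then $\sum_{k\in\mathbb Z}\chi(\tau-k)^4=v/v_\beta\le\frac12$. At most two terms are nonzero, so \eqref{chi} follows from the Cauchy--Schwarz inequality. Here $v(T)=v$ for all large $T$.
\end{proof}

\section{The threshold $7/8$}

The proof of Theorem~\ref{thm upper} needs two lemmas. In both of them, norms, inner products and eigenvalues refer to the probability measure $\omega(\mathrm dx)=(2\beta-1)w(x)^2\dif x$ on $[0,1]$. We fix an integer $m\ge2$ and put $q=2m$.

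The first lemma says that the values of a positive semidefinite kernel with small operator norm have at least Gaussian even moments. It is a dimension-free version of Sidelnikov's inequality \cite{Sid} for points on a sphere.

\begin{lem}\label{lem moment}
Let $P_n$ be continuous positive semidefinite kernels with $\norm{P_n}_\op\to0$ and $\norm{P_n}_2^2\to v$. Then
\[
\liminf_{n\to\infty}\norm{P_n}_q^q\ge(2m-1)!!\,v^m .
\]
\end{lem}
\begin{proof}
We may assume $v>0$, and we omit the index $n$. Let $\mu_j$ and $e_j$ be the positive eigenvalues and the eigenfunctions of $P$. By Mercer's theorem, $P(x,y)=\innp{u(x),u(y)}$, where $u(x)=(\sqrt{\mu_j}\,e_j(x))_j\in\ell^2$. Define
\[
\Sigma=\int u(x)^{\otimes2}\,\omega(\mathrm dx)=\operatorname{diag}(\mu_j),\qquad\Theta=\int u(x)^{\otimes q}\,\omega(\mathrm dx),
\]
and let $\Sigma_m$ be the symmetrization of $\Sigma^{\otimes m}$. Then $\norm{\Theta}^2=\norm{P}_q^q$. Since $\Theta$ is symmetric, Jensen's inequality gives
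\begin{equation}\label{jensen}
\norm{\Theta}\,\norm{\Sigma_m}\ge\innp{\Theta,\Sigma^{\otimes m}}
=\int\Big(\sum_j\mu_j^2e_j(x)^2\Big)^m\omega(\mathrm dx)\ge\norm{P}_2^{2m}.
\end{equation}

To bound $\norm{\Sigma_m}$, consider the double Wiener--It\^o integral $F=I_2(\Sigma)=\sum_j\mu_j(N_j^2-1)$. Let $Q$ be the monic orthogonal polynomial of degree $m$ for the law $\mathcal N(0,2v)$. By the product formula, the projection of $Q(F)$ on the chaos of order $q$ is $I_q(\Sigma_m)$. By Lemma~\ref{lem chaos}, $F$ converges to $\mathcal N(0,2v)$ with all moments. Therefore
\[
q!\,\norm{\Sigma_m}^2\le\E\,Q(F)^2\longrightarrow m!\,(2v)^m .
\]
With \eqref{jensen} this yields $\liminf\norm{\Theta}^2\ge v^m(2m)!/(2^mm!)$, as claimed.
\end{proof}

The second lemma separates the part of the kernel which produces the Gaussian component. It is an $L^q$ variant of the spectral regularity lemma (compare \cite{Sz}).

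\begin{lem}\label{lem split}
Let $\bar\rho_n=\bar K+\bar\varphi_n+\bar\varepsilon_n$ be continuous positive semidefinite kernels, where $\bar K\in L^q$, $|\bar\varphi_n|\le1$ and $\norm{\bar\varepsilon_n}_q\to0$. Suppose that $\lambda_j(\bar\rho_n)\to\mu_j>0$ for all $j$ and that $\norm{\bar\rho_n}_2^2\to\sum_j\mu_j^2+v$. Then, along a subsequence, $\bar\rho_n=\bar K+W_n+P_n$, where $W_n$ and $P_n$ are bounded in $L^q$, the kernels $P_n$ satisfy the assumptions of Lemma~\ref{lem moment}, and
\begin{equation}\label{orth}
\innp{P_n,W_n^{\,i}}\to0,\qquad0\le i\le q-1 .
\end{equation}
Here $W_n^{\,i}$ is the pointwise power.
\end{lem}
\begin{proof}
Let $A,A'$ be continuous positive semidefinite kernels. By Schur's product theorem, all pointwise products of their powers are positive semidefinite, and so have nonnegative integrals. As $q$ is even, the binomial formula gives
\begin{equation}\label{schur}
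\norm{A+A'}_q^q\ge\norm{A}_q^q+\norm{A'}_q^q .
\end{equation}

Let $A_{n,J}=\sum_{j\le J}\lambda_j(\bar\rho_n)\,e_{n,j}\otimes e_{n,j}$ be the partial sums of the Mercer expansion of $\bar\rho_n$. By \eqref{schur}, $\norm{A_{n,J}}_q^q$ is nondecreasing in $J$ and at most $\norm{\bar\rho_n}_q^q\le C$. Pass to a subsequence on which it converges, for each $J$, to some $\alpha_J$, and let $\alpha=\lim_J\alpha_J$. Choose $J_n\to\infty$ so slowly that $A_n=A_{n,J_n}$ satisfies $\norm{A_n}_q^q\to\alpha$ and $\norm{A_n}_2^2\to\sum_j\mu_j^2$. Put
\[
P_n=\bar\rho_n-A_n,\qquad W_n=A_n-\bar K .
\]
These kernels are bounded in $L^q$. The kernel $P_n$ is continuous and positive semidefinite, with $\norm{P_n}_\op\le CJ_n^{-1/2}$ and $\norm{P_n}_2^2\to v$. Using \eqref{schur} again, we get
\begin{equation}\label{incr}
\limsup_n\norm{A_n-A_{n,J}}_q^q\le\alpha-\alpha_J .
\end{equation}
The eigenvalue equation and the Cauchy--Schwarz inequality give
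\[
\lambda_j(\bar\rho_n)\,|e_{n,j}(x)|\le\norm{\bar\rho_n(x,\cdot)}_2\le\norm{\bar K(x,\cdot)}_q+1+\norm{\bar\varepsilon_n(x,\cdot)}_q .
\]
Since $\mu_j>0$, for each $j$ the functions $|e_{n,j}|^q$ with $n$ large are uniformly integrable.

Fix $\delta\in(0,1)$. Take $J$ large in \eqref{incr}, truncate $e_{n,1},\dots,e_{n,J}$ at a high level independent of $n$, and approximate $\bar K$ in $L^q$ by a step function. This produces a number $D$ and kernels $\widetilde W_n$ with $\limsup_n\norm{W_n-\widetilde W_n}_q\le\delta$, each of which is a sum of at most $D$ products $f\otimes g$ with $|f|,|g|\le D$. Expanding the power, we find
\[
|\innp{P_n,\widetilde W_n^{\,i}}|\le D^{3i}\norm{P_n}_\op\to0 .
\]
For $1\le i\le q-1$, H\"older's inequality gives
\[
|\innp{P_n,W_n^{\,i}-\widetilde W_n^{\,i}}|\le i\,\norm{P_n}_q\,\norm{W_n-\widetilde W_n}_q\big(\norm{W_n}_q+\norm{\widetilde W_n}_q\big)^{i-1}.
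\]
The upper limit of the right side is at most $C\delta$, with $C$ independent of $\delta$. This proves \eqref{orth}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm upper}]
Take a limit law and a sequence $T_n$ for which \eqref{subseq} holds with its parameters. Let $m$ be an integer with $2\le m<\frac1{4(1-\beta)}$. Such integers exist because $\beta>\frac78$, and $q=2m$ is then allowed in Proposition~\ref{prop decomp}.

Divide the decomposition of $\rho_{T_n}$ in that proposition by $C'_\beta\,w\otimes w$, and write the result as $\bar\rho_n=\bar K+\bar\varphi_n+\bar\varepsilon_n$. The kernel $\bar\rho_n$ is continuous and positive semidefinite, and $|\bar\varphi_n|\le1$. Since $w\ge1$ on $[0,1]$ and $q\ge2$, division by $w\otimes w$ maps $L^q([0,1]^2)$ boundedly into $L^q(\omega\otimes\omega)$. The unitary map $f\mapsto\sqrt{2\beta-1}\,wf$ from $L^2(\omega)$ to $L^2[0,1]$ carries the operator $\bar\rho_n$ to $\rho_{T_n}/\Lambda$. Hence Lemma~\ref{lem split} applies, with $\mu_j=\lambda_j/\Lambda>0$ and the same $v$. It gives
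\[
P_n-\bar\varepsilon_n=\bar\varphi_n-W_n .
\]

For $y\in[-1,1]$ and $z\in\R$, convexity in $y$ yields
\[
(y-z)^q\le\frac{1+y}2(1-z)^q+\frac{1-y}2(1+z)^q=\Phi(z)+(y-z)\,\frac{(1-z)^q-(1+z)^q}2,
\]
where
\[
\Phi(z)=\frac{1-z^2}2\big[(1-z)^{q-1}+(1+z)^{q-1}\big].
\]
We put $y=\bar\varphi_n$ and $z=W_n$ and integrate against $\omega\otimes\omega$. The factor multiplying $y-z$ is a polynomial of degree $q-1$ in $z$. So the integral of the last term tends to zero, by \eqref{orth}, H\"older's inequality and $\norm{\bar\varepsilon_n}_q\to0$. Together with Lemma~\ref{lem moment}, this gives
\begin{equation}\label{final}
(2m-1)!!\,v^m\le\liminf_n\norm{P_n}_q^q\le\sup_{z\in\R}\Phi(z).
\end{equation}

For $m=2$ we have $\Phi(z)=(1-z^2)(1+3z^2)\le\frac43$. Thus $3v^2\le\frac43$, that is, $v\le\frac23$.

For general $m$, the function $\Phi$ is negative outside $[-1,1]$ and at most $4^m$ on $[-1,1]$. By concavity of the logarithm, $\sum_{j\le m}\log(2j-1)\ge\int_0^m\log(2x)\dif x$, so $(2m-1)!!\ge(2m/e)^m$. Hence \eqref{final} gives $v\le2e/m$. The largest admissible $m$ satisfies $\frac1{4(1-\beta)}\le m+1\le\frac32m$. Therefore $v\le12e(1-\beta)\le33(1-\beta)$.
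\end{proof}

\begin{thebibliography}{99}

\bibitem{Assaad} O. J. Assaad, Quadratic variations of rough generalized Hermite processes: hidden long memory and a universal Gaussian boundary field, arXiv:2609.27789.

\bibitem{CCKS} A. R. Calderbank, P. J. Cameron, W. M. Kantor, J. J. Seidel, $\mathbb Z_4$-Kerdock codes, orthogonal spreads, and extremal Euclidean line-sets, Proc. London Math. Soc. 75 (1997), 436--480.

\bibitem{CC} Y. Chen, Y. Cheng, The Berry--Ess\'een upper bounds of Vasicek model estimators, arXiv:2205.14632.

\bibitem{CZ} Y. Chen, H. Zhou, Parameter estimation for an Ornstein--Uhlenbeck process driven by a general Gaussian noise, arXiv:2002.09641.

\bibitem{dC} D. de Caen, Large equiangular sets of lines in Euclidean space, Electron. J. Combin. 7 (2000), R55.

\bibitem{DG} P. Delsarte, J. M. Goethals, Alternating bilinear forms over $GF(q)$, J. Combin. Theory Ser. A 19 (1975), 26--50.

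\bibitem{DM} R. L. Dobrushin, P. Major, Non-central limit theorems for non-linear functionals of Gaussian fields, Z. Wahrsch. Verw. Gebiete 50 (1979), 27--52.

\bibitem{DEV} S. Douissi, K. Es-Sebaiy, F. G. Viens, Berry--Ess\'een bounds for parameter estimation of general Gaussian processes, arXiv:1706.02420.

\bibitem{HN} Y. Hu, D. Nualart, Parameter estimation for fractional Ornstein--Uhlenbeck processes, Statist. Probab. Lett. 80 (2010), 1030--1038.

\bibitem{HNZ} Y. Hu, D. Nualart, H. Zhou, Parameter estimation for fractional Ornstein--Uhlenbeck processes of general Hurst parameter, Stat. Inference Stoch. Process. 22 (2019), 111--142.

\bibitem{JMTZ} Z. Jin, A. Milojevi\'c, I. Tomon, S. Zhang, From small eigenvalues to large cuts, and Chowla's cosine problem, arXiv:2509.03490.

\bibitem{MS} F. J. MacWilliams, N. J. A. Sloane, The Theory of Error-Correcting Codes, North-Holland, 1977.

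\bibitem{MN} L. Maini, I. Nourdin, Spectral central limit theorem for additive functionals of isotropic and stationary Gaussian fields, Ann. Probab. 52 (2024).

\bibitem{NP} I. Nourdin, G. Poly, Convergence in law in the second Wiener/Wigner chaos, Electron. Commun. Probab. 17 (2012), no. 36; corrected version arXiv:1205.2684.

\bibitem{Sev} B. A. Sevastyanov, A class of limit distributions for quadratic forms of normal stochastic variables, Theory Probab. Appl. 6 (1961), 337--340.

\bibitem{Sid} V. M. Sidelnikov, New bounds for densest packing of spheres in $n$-dimensional Euclidean space, Math. USSR Sb. 24 (1974), 147--157.

\bibitem{Sz} B. Szegedy, Limits of kernel operators and the spectral regularity lemma, European J. Combin. 32 (2011), 1156--1167.

\bibitem{TLYYC} Z. Tang, Y. Li, H. Yang, H. Yi, Y. Chen, Berry--Esseen bound for the moment estimation of the fractional Ornstein--Uhlenbeck model under fixed step size discrete observations, arXiv:2504.02482.

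\bibitem{Taqqu} M. S. Taqqu, Weak convergence to fractional Brownian motion and to the Rosenblatt process, Z. Wahrsch. Verw. Gebiete 31 (1975), 287--302.

\bibitem{Tran} T. T. D. Tran, Non-central limit theorems for quadratic functionals of Hermite-driven long memory moving average processes, arXiv:1607.08278.

\bibitem{Weil} A. Weil, On some exponential sums, Proc. Nat. Acad. Sci. USA 34 (1948), 204--207.

\end{thebibliography}
\end{document}
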